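\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem,hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Var}{{\rm Var}}
\newcommand{\lam}{\lambda}
\newcommand{\Dt}{\Delta}
\newcommand{\ep}{\epsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\dd}{\,{\rm d}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]

\title{On the Necessity of Additivity for the Convergence of CART}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
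\maketitle

\begin{abstract}
Mazumder and Wang proved that additive regression functions with suitable components satisfy the sufficient impurity decrease (SID) condition, and are therefore learned by CART at a polynomial rate, under every feature density that is bounded above and below. We ask how much of the additive structure is needed. We replace the sum by an arbitrary link whose partial slopes lie between two positive constants, and obtain an exact answer. SID holds under every such density if and only if each level set of the link is the zero set of an additive function, which may change with the level. This is automatic for two features and exceptional for three or more. When it fails, there is a density under which CART is inconsistent at every depth up to $n^{1/3}$, and also under the minimum impurity decrease stopping rule. Such a density exists for $x_1+x_2+x_3+\ep x_1(x_1+x_2)$ with any $\ep\in(0,1)$, and for an open dense set of $C^3$ functions of three or more variables. We also identify the exact class of admissible components. For strongly increasing signals with additive level sets, we show that the worst SID coefficient has order $1/(sK^{2/3})$, where $s\ge2$ is the number of active features and $K$ is the density ratio.
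\end{abstract}

\section{Introduction}

Regression trees are usually grown by the greedy rule of CART \cite{breiman}, which inspects one feature at a time. Whether this rule finds the signal depends on the regression function and on the distribution of the features. The analyst rarely controls the latter, so it is useful to have guarantees that do not depend on how the features are correlated.

We consider independent observations from the model
\begin{equation}\label{model}
Y_i=f^*(X_i)+\ep_i,\qquad X_i\sim\mu,\qquad i\in[n],
\end{equation}
and measure an estimator $\hat f$ by $\|\hat f-f^*\|^2_{L^2(\mu)}$. Throughout, a \emph{design} is a probability measure $\mu$ on $[0,1]^p$ whose density lies between two positive constants. Mazumder and Wang \cite{mw} proved a polynomial error bound for CART under the sufficient impurity decrease (SID) condition of Chi et al.~\cite{chi}. They then verified SID, under \emph{every} design, for additive functions whose components satisfy a locally reverse Poincar\'e (LRP) inequality.

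They also remark that it is unclear why CART should require an additive model. Under the uniform design it does not: every $C^1$ function with positive partial derivatives satisfies SID \cite[Example 3]{chi}. One might expect a strong trend in each coordinate to suffice under other designs too. This suggests two questions.
\begin{itemize}
\item Is some form of additivity necessary for SID to hold under every design?
\item If SID fails under some design, is this only a defect of the condition, or can CART itself be made to fail?
\end{itemize}
We answer both for a class that contains the additive LRP models and the strongly increasing functions. What is needed is additivity of each level set separately, and without it CART can be made inconsistent. Section~\ref{sec:main} states this result. Section~\ref{sec:classes} describes the functions that satisfy SID under every design and estimates their coefficients. Section~\ref{sec:sketch} outlines the argument, and the appendices contain the proofs.

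\subsection{Related literature}

Consistency of CART in additive models was established by Scornet et al.~\cite{scornet}. Klusowski and Tian \cite{kt} obtained a logarithmic rate that allows dependent features. Polynomial rates under SID are due to \cite{chi} and were sharpened in \cite{mw}. More recently, Xu et al.~\cite{xct} proved pointwise adaptive rates for CART stopped when the impurity decrease falls below a large multiple of $\log(n)/n$, with SID among the hypotheses. These papers give sufficient conditions. We know of no earlier converse to the result of \cite{mw} on additive models.

On the negative side, Tan et al.~\cite{tkb} and Blanc et al.~\cite{blanc} proved lower bounds for greedy trees with independent binary features, where the obstruction is an interaction of parity type. Cattaneo et al.~\cite{ckt} showed that splits near the boundary of a cell can destroy pointwise accuracy. Our negative result also uses splits near the boundary, but it concerns the $L^2$ error and applies to smooth, strictly increasing signals.

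Several of our ideas have a history elsewhere. Sets of the form $\{\sum_jg_j(x_j)\ge0\}$ are the \emph{additive sets} of tomography. Fishburn et al.~\cite{flrs} and Kemperman \cite{kemperman} related them to reconstruction from coordinate projections, and the difference between two and three dimensions already appears there. In classification, the existence of a useful stump under every distribution is dual to separability by a combination of stumps \cite{fs}. Our Lemma~\ref{lem:alt} is an alternative of the same kind, in which the density must be positive and continuous and the marginals must vanish exactly. The term \emph{implicit additivity} comes from economics \cite{hanoch}, and the differential test that we use for it is classical in nomography and web geometry \cite{bb}.

\subsection{Contributions}

Our main contribution is a dichotomy for models $f^*(x)=F(h_1(x_1),\dots,h_s(x_s))$ with a strongly increasing link $F$ and, for instance, LRP components. If all level sets of $F$ are additive, then SID holds and CART converges polynomially under every design. Otherwise there is a design under which CART, limited in depth or stopped by impurity decrease, does not converge at all. The negative half extends to generic smooth functions, with no monotonicity assumption.

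Our second contribution refines the additive theory of \cite{mw}. Their Proposition 3.1 is recovered, with the same constant, as a special case of a bound for implicitly additive links. The LRP condition is replaced by a necessary and sufficient one. For strongly increasing signals, the dependence on the density ratio $K$ is improved from $K^{-1}$ to $K^{-2/3}$, which we show is optimal.

\subsection{Basics of CART}

A rectangle is a product of subintervals of $[0,1]$, which need not be closed. A split $(j,b)$ divides a rectangle $A$ into $A_L=A\cap\{x_j\le b\}$ and $A_R=A\cap\{x_j>b\}$. Let $\bar Y_A$ be the mean response in $A$, and put
\[
\widehat S(A):=\frac1n\sum_{i:X_i\in A}(Y_i-\bar Y_A)^2,\qquad S(A):=\mu(A)\,\Var(f^*(X)\mid X\in A),
\]
where $X\sim\mu$. The empirical and population impurity decreases are
\[
\widehat\Dt(A,j,b):=\widehat S(A)-\widehat S(A_L)-\widehat S(A_R),\qquad \Dt(A,j,b):=S(A)-S(A_L)-S(A_R).
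\]
A \emph{CART tree} is a tree with root $[0,1]^p$ in which each internal node is split at a maximizer of $\widehat\Dt$, and each leaf $A$ predicts $\bar Y_A$. Ties, stopping and pruning may be handled in any way. The CART tree grown to depth $d$ is denoted by $\widehat f^{(d)}$.

Write $\Dt^*(A):=\sup_{j,b}\Dt(A,j,b)$. The \emph{SID coefficient} $\lam(f^*,\mu)$ is the largest $\lam\in[0,1]$ such that $\Dt^*(A)\ge\lam S(A)$ for all rectangles $A$. The SID condition is $\lam(f^*,\mu)>0$.

\subsection{Notations}

A \emph{box} is a product of nondegenerate compact intervals, and $B^\circ$ is the interior of a box $B$. The subscript $-j$ deletes the $j$-th coordinate, and $(t,u_{-j})$ is the point $u$ with its $j$-th coordinate replaced by $t$. The \emph{slopes} of a univariate function are its difference quotients. A design has \emph{ratio at most $K$} if its density takes values in $[\theta,K\theta]$ for some $\theta>0$.

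\section{Convergence of CART under every design}\label{sec:main}

The sampling assumptions are those of \cite{mw}.

\begin{assumption}\label{ass:basic}
In \eqref{model}, $\mu$ is a design. The errors are i.i.d., centered, bounded and independent of the features.
\end{assumption}

The next assumption keeps the univariate components of an additive model, but lets them be combined in any strongly increasing way.

\begin{assumption}\label{ass:link}
(Monotone link) For some $s\in[p]$,
\[
f^*(x)=F\big(h_1(x_1),\dots,h_s(x_s)\big).
\]
Each $h_j$ is continuous and nonconstant on $[0,1]$, with range $J_j$. For some $L\ge1$, the link $F$ has slopes in $[1,L]$ in each variable on $Q:=\prod_{j=1}^sJ_j$.
\end{assumption}

The lower bound $1$ is a normalization, and a decreasing coordinate can be absorbed into the sign of $h_j$. Additive models correspond to $L=1$. The components need not be monotone, so neither need $f^*$.

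\begin{definition}
(SID component) A function $h$ on $[0,1]$ is an SID component if it satisfies the SID condition with $p=1$ under the uniform design.
\end{definition}

Recall from \cite{mw} that a differentiable function $h$ belongs to $LRP([0,1],\tau)$ if
\[
\Big(\int_I|h'|\Big)^2\le\frac{\tau^2}{|I|}\inf_{c\in\R}\int_I(h-c)^2\qquad\text{for all intervals }I\subseteq[0,1].
\]
Such functions, which include all polynomials, are SID components \cite[Proposition 3.1]{mw}.

\begin{definition}
(Implicit additivity) The link $F$ is implicitly additive if for every $m\in(\min F,\max F)$ there are continuous, strictly increasing functions $g_j:J_j\to\R$, depending on $m$, such that
\[
\{u\in Q: F(u)=m\}=\Big\{u\in Q:\sum_{j=1}^sg_j(u_j)=0\Big\}.
\]
\end{definition}

\begin{theorem}\label{thm:main}
Suppose Assumptions~\ref{ass:basic} and \ref{ass:link} hold and each $h_j$ is an SID component. The following are equivalent.
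\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item $F$ is implicitly additive.
\item $f^*$ satisfies SID under every design.
\item $f^*$ satisfies SID under every design with a continuous density.
\item For every design there are $\gamma>0$ and depths $d_n=O(\log n)$ such that, for large $n$, $\|\widehat f^{(d_n)}-f^*\|^2_{L^2(\mu)}\le n^{-\gamma}$ with probability at least $1-1/n$.
\item For every design there are depths $d_n\le n^{1/3}$ such that $\|\widehat f^{(d_n)}-f^*\|_{L^2(\mu)}\to0$ in probability.
\end{enumerate}
If these conditions fail, then $f^*$ has the following property.
\begin{enumerate}[label=(N)]
\item There are a design $\mu$ and constants $c,C>0$ such that, for large $n$ and with probability at least $1-1/n$,
\[
\|\hat f-f^*\|^2_{L^2(\mu)}\ge c
\]
for every CART tree $\hat f$ of depth at most $n^{1/3}$, and for every CART tree $\hat f$ all of whose splits satisfy $\widehat\Dt\ge C\log(n)/n$.
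\end{enumerate}
\end{theorem}

The design in (N) does not depend on $n$. The depth $n^{1/3}$ is far beyond the logarithmic depths used in \cite{chi,mw}, and the second family of trees in (N) covers the stopping rule of \cite{xct}. For one fixed design, SID is just a sufficient condition for convergence. The equivalence of (b) and (e) shows that it becomes necessary once convergence is required under all designs. The hypothesis on the components cannot be weakened in (b), by Proposition~\ref{prop:comp} below.

The theorem separates functions that look very much alike.

\begin{example}\label{ex:quad}
(Three nearly linear functions) Let $p=3$ and $\ep\in(0,1)$. The functions
\[
x_1+x_2+x_3+\ep x_1^2\qquad\text{and}\qquad x_1+x_2+x_3+\ep x_1x_2
\]
satisfy SID under every design, whereas
\[
f^*(x)=x_1+x_2+x_3+\ep x_1^2+\ep x_1x_2
\]
has property (N). Moreover, there is a positive $C^\infty$ density on $[0,1]^3$ under which the conditional mean of $f^*$ given any one feature is constant.
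\end{example}

\begin{proof}
Take $h_j(t)=t$. The first function is additive. The second equals $m>0$ exactly when
\[
\log(1+\ep x_1)+\log(1+\ep x_2)-\log\big(1+\ep(m-x_3)\big)=0 .
\]
The level sets of $f^*$ are graphs $x_3=Z(x_1,x_2)$ with
\begin{equation}\label{eq:curv}
\partial_1\partial_2\log\frac{\partial_1Z}{\partial_2Z}
=\partial_1\partial_2\log\frac{1+2\ep x_1+\ep x_2}{1+\ep x_1}
=\frac{-2\ep^2}{(1+2\ep x_1+\ep x_2)^2}\ne0 .
\end{equation}
By Lemmas~\ref{lem:normal} and \ref{lem:web}, $f^*$ is not implicitly additive. For the last claim, apply Lemma~\ref{lem:alt} to the whole cube with uniform reference measures and any $m\in(1+\ep,2)$. Its second alternative is excluded by \eqref{eq:curv} and Lemma~\ref{lem:web}.
\end{proof}

The obstruction is local, so it is not confined to Assumption~\ref{ass:link}.

\begin{corollary}\label{cor:generic}
For $p\ge3$, property (N) holds for all $f^*$ in an open dense subset of $C^3([0,1]^p)$.
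\end{corollary}

\section{Function classes satisfying SID under every design}\label{sec:classes}

Although it is exceptional, implicit additivity allows much more than additivity. In the following examples, links are understood up to a positive multiple.

\begin{example}
(Two active features) If $s\le2$, every link is implicitly additive. For $s=2$ a level set is a decreasing graph $u_2-\varphi(u_1)=0$.
\end{example}

\begin{example}
(Generalized additive models) If $\chi$ is increasing and bi-Lipschitz on the relevant interval, then $F(u)=\chi(u_1+\dots+u_s)$ is implicitly additive. This covers logistic additive models and single-index models with such a link.
\end{example}

\begin{example}
(Roots of estimating equations) Let $\psi:\R\to\R$ be increasing and bi-Lipschitz, and define $F(u)$ by $\sum_j\psi(u_j-F(u))=0$. Then $F$ is implicitly additive. An expectile of $u_1,\dots,u_s$ is of this form.
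\end{example}

We next determine which components are allowed.

\begin{proposition}\label{prop:comp}
Suppose Assumption~\ref{ass:link} holds.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item If $F$ is implicitly additive and each $h_j$ is an SID component with coefficient at least $\lam_0>0$, then $\lam(f^*,\mu)\ge c(\lam_0,L,K)/s>0$ for every design of ratio at most $K$.
\item If $f^*$ satisfies SID under at least one design, then each $h_j$ is an SID component.
\end{enumerate}
\end{proposition}

Under Assumption~\ref{ass:link} alone, therefore, SID holds under every design if and only if the link is implicitly additive and every $h_j$ is an SID component. In particular, a continuous additive function satisfies SID under all designs or under none.

For LRP components the constant is explicit.

\begin{proposition}\label{prop:lrp}
Suppose Assumption~\ref{ass:link} holds, $F$ is implicitly additive, and $h_j\in LRP([0,1],\tau)$ for all $j$. Then $\lam(f^*,\mu)\ge4/(L^8\tau^2sK)$ for every design of ratio at most $K$.
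\end{proposition}

The case $L=1$ is Proposition 3.1 of \cite{mw}, whose authors ask for tighter estimates of the coefficient. For strongly increasing signals and fixed $L$, we can give its exact order in both $s$ and $K$.

\begin{proposition}\label{prop:sharp}
Suppose Assumption~\ref{ass:link} holds with $s\ge2$ and $h_j(t)=t$. Let $\Lambda(K)$ be the infimum of $\lam(f^*,\mu)$ over designs of ratio at most $K$. If $F$ is implicitly additive, then
\[
\frac{1}{6L^{14}}\cdot\frac1{sK^{2/3}}\ \le\ \Lambda(K)\ \le\ \frac{C}{sK^{2/3}}\qquad\text{for all }K\ge1,
\]
where $C$ is a universal constant. Otherwise $\Lambda(K)=0$ for all large $K$.
\end{proposition}

Thus the worst coefficient either decays like $K^{-2/3}$ or vanishes at a finite ratio. The exponent in the error bound of \cite{mw} is of order $\lam$ for small $\lam$, so the lower bound also improves that exponent from order $1/(sK)$ to order $1/(sK^{2/3})$.

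\section{Proof sketch of Theorem~\ref{thm:main}}\label{sec:sketch}

On a given cell, the only level of $f^*$ that matters to CART is the cell mean $m$. If some additive function has the sign of $f^*-m$, then it is positively correlated with $f^*$ whatever the design. Since it is a mixture of stumps, some stump is correlated with $f^*$ too. To obtain SID we need this reasoning to be uniform in $m$. The definition of implicit additivity contains no such uniformity, but it turns out to be automatic.

\begin{lemma}\label{lem:normal}
Suppose Assumption~\ref{ass:link} holds and $F$ is implicitly additive. For each $m\in(\min F,\max F)$, the functions $g_j$ can be chosen with slopes in $[1,L^3]$, and then
\begin{equation}\label{eq:compare}
\frac1L\le\frac{\sum_jg_j(u_j)}{F(u)-m}\le L^3\qquad\text{whenever }F(u)\ne m .
\end{equation}
\end{lemma}

For the converse we look for a region in which no split detects the signal.

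\begin{definition}
(Blind box) Let $p\ge2$ and let $f^*$ be continuous. A box $B\subset(0,1)^p$ is blind if there are $m\in\R$ and a continuous $w_0>0$ on $B$ such that $f^*-m$ takes both signs on each of the $2p$ faces of $B$, and
\[
\int_{B_{-j}}\big(f^*(t,x_{-j})-m\big)\,w_0(t,x_{-j})\dd x_{-j}=0\qquad\text{for all }j\in[p],\ t\in B_j .
\]
\end{definition}

\begin{lemma}\label{lem:blind}
Suppose Assumption~\ref{ass:link} holds and $F$ is not implicitly additive. Then $f^*$ has a blind box.
\end{lemma}

To prove this we show, by the Fredholm alternative, that the marginals of $(F-m)W$ fill an open convex cone as $W$ ranges over the positive continuous weights. If the cone misses the origin, a separating functional gives an additive function with the sign of $F-m$. This function is at first only integrable. A rigidity property of level sets in three or more dimensions forces its components to be bi-Lipschitz.

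A blind box violates SID, but that alone does not make CART inconsistent. The algorithm is unlikely to produce exactly this box, and nearby cells have useful splits. The last lemma closes this gap.

\begin{lemma}\label{lem:trap}
Every continuous $f^*$ with a blind box has property (N).
\end{lemma}

We surround the box by thin layers in which the design tilts the mean of $f^*$ alternately above and below $m$. If a cell extends a distance $r$ beyond the box, a split through the middle of the box gains $O(r^2)$. Removing an outer layer gains an amount proportional to its thickness, which we take to be of order $r^{5/3}$. CART therefore keeps removing layers, a bounded number at a time, and the box stays inside one leaf.

\section{Conclusion and discussions}

For models with a strongly increasing link, additivity of the level sets is exactly what makes CART converge under every design. With three or more features this property is exceptional, so results verified for independent features generally do not extend to all densities that are bounded above and below.

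Our results have three limitations. The existence proof for blind boxes gives no bound on the density ratio, which we expect to be large when $f^*$ is nearly linear. The design in (N) is discontinuous, and (N) does not cover trees that are deeper than $n^{1/3}$ and also contain splits at the noise level. Finally, outside Assumption~\ref{ass:link} we have only a necessary condition, and a full characterization would have to account for critical points of $f^*$.

\appendix

\section{Proof of Theorem~\ref{thm:main}}

\subsection{Notations}

For any $m\in\R$, writing $N(A):=\int_A(f^*-m)\dd\mu$ and $0/0:=0$, we have
\begin{equation}\label{eq:gain}
\Dt(A,j,b)=\frac{N(A_L)^2}{\mu(A_L)}+\frac{N(A_R)^2}{\mu(A_R)}-\frac{N(A)^2}{\mu(A)} .
\end{equation}
We also use this formula for unnormalized measures, since normalizing multiplies $S$ and $\Dt$ by the same constant.

Let $F$ be as in Assumption~\ref{ass:link}. Fix $m\in(\min F,\max F)$ and put $\Sigma:=\{u\in Q:F(u)=m\}$. A box $B=\prod_j[a_j,b_j]\subseteq Q$ is \emph{spanned} if
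\begin{equation}\label{eq:span}
F(b_j,a_{-j})\le m\le F(a_j,b_{-j})\qquad\text{for all }j\in[s],
\end{equation}
and \emph{strictly spanned} if all these inequalities are strict. If $B$ is spanned and $a_j<t<b_j$, then $F(t,a_{-j})<m<F(t,b_{-j})$, so some point of $\Sigma\cap B^\circ$ has $j$-th coordinate $t$. If $B$ is strictly spanned, then $F-m$ takes both signs on every slice $B\cap\{u_j=t\}$ with $t\in[a_j,b_j]$.

Given $u\in\Sigma\cap Q^\circ$ and $i\ne j$, we can move $u_i$ to any nearby $t$ and stay in $\Sigma$ by moving $u_j$ to a unique $\varphi(t)$. The function $\varphi$ has slopes in $[-L,-1/L]$. We call this \emph{sliding} in the coordinates $(i,j)$.

\subsection{Technical lemmas}

\begin{lemma}\label{lem:box}
Let $s\ge3$, and let $P=\prod_j[a_j,b_j]$ be the smallest product of intervals containing $\Sigma$. Then $P$ is a spanned box and $\Sigma\cap P^\circ$ is dense in $\Sigma$. Moreover, $P$ is a limit of strictly spanned boxes contained in $P^\circ$.
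\end{lemma}

\begin{proof}
The main diagonal of $Q$ meets $\Sigma$ in $Q^\circ$, and sliding from this point shows that $a_j<b_j$ for all $j$. Every face of $P$ meets $\Sigma$, so \eqref{eq:span} follows from monotonicity. Consequently $F(a)<m<F(b)$. Moving a point $u\in\Sigma$ slightly towards $a$ makes $F<m$, and moving it towards $b$ makes $F>m$. Perturb these two points into $P^\circ$. The segment joining them then meets $\Sigma\cap P^\circ$ close to $u$, which proves density.

It remains to shrink $P$ by an arbitrarily small amount so that \eqref{eq:span} becomes strict, since a further small shrinking then places the box in $P^\circ$. If all right inequalities are strict, lower every $b_j$. If all left inequalities are strict, raise every $a_j$. Otherwise $F(b_j,a_{-j})=m=F(a_k,b_{-k})$ for some $j,k$. For $j\ne k$ we would have $(b_j,a_{-j})\le(a_k,b_{-k})$ coordinatewise, with strict inequality in a third coordinate, which is impossible. So equalities occur for only one index $j$, and we shrink the $j$-th side at both ends.
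\end{proof}

\begin{lemma}\label{lem:rigid}
Let $s\ge3$ and let $B=\prod_j[a_j,b_j]$ be spanned. Suppose $g_j:(a_j,b_j)\to\R$ are nondecreasing and
\begin{equation}\label{eq:sandwich}
\sum_jg_j(u_j-)\le0\le\sum_jg_j(u_j+)\qquad\text{for all }u\in\Sigma\cap B^\circ .
\end{equation}
Then $\sum_jg_j(u_j)=0$ on $\Sigma\cap B^\circ$, and for some $c\ge0$ all the $g_j$ have slopes in $[c,L^3c]$.
\end{lemma}

\begin{proof}
We first prove continuity. Call a coordinate $u_j$ good if $g_j$ is continuous at $u_j$. All but countably many values are good. Fix $i$ and $t\in(a_i,b_i)$, and choose $u\in\Sigma\cap B^\circ$ with $u_i=t$. Sliding in two coordinates other than $i$ can make both of them good. Since $s\ge3$, we may thus assume that $u_j$ is good for all $j\ne i$. Now slide in $(i,j)$ for some $j\neq i$. By \eqref{eq:sandwich}, for all but countably many $t'$ near $t$,
\[
g_i(t')=-g_j(\varphi(t'))-\sum_{k\ne i,j}g_k(u_k).
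\]
The right side is continuous at $t'=t$, so $g_i(t-)=g_i(t+)$. Hence every $g_i$ is continuous, and $\sum_jg_j(u_j)=0$ on $\Sigma\cap B^\circ$.

Define the upper derivative
\[
D_j(t):=\limsup_{t'\to t}\frac{g_j(t')-g_j(t)}{t'-t}\in[0,\infty].
\]
Since $g_i+g_j\circ\varphi$ is constant along a slide,
\begin{equation}\label{eq:dini}
D_i(u_i)\le L\,D_j(u_j)\qquad\text{for all }u\in\Sigma\cap B^\circ\text{ and }i,j\in[s].
\end{equation}

We claim that for distinct $u,v\in\Sigma\cap B^\circ$ there is $z\in\Sigma\cap B^\circ$ that shares a coordinate with $u$ and a coordinate with $v$. By strict monotonicity there are indices $k,l$ with $u_k<v_k$ and $u_l>v_l$. Let $u^-$ be $u$ with $u_l$ replaced by $v_l$, let $u^+$ be $u$ with $u_k$ replaced by $v_k$, and let $u'$ have both replacements. Then $F(u^-)<m<F(u^+)$, so the broken line from $u^-$ through $u'$ to $u^+$ contains a point $z\in\Sigma$. This point agrees with $v$ in coordinate $k$ or $l$, and with $u$ in any third coordinate.

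Applying \eqref{eq:dini} at $u$, $z$ and $v$ gives $D_i(u_i)\le L^3D_j(v_j)$. Thus $D_i(t)\le L^3D_j(t')$ for all $i,j,t,t'$. The number $c:=\inf_{j,t}D_j(t)$ is finite, because a monotone function is differentiable somewhere. All upper derivatives therefore lie in $[c,L^3c]$. A continuous nondecreasing function with bounded upper derivative is Lipschitz, and integrating its derivative gives the bounds on the slopes.
\end{proof}

\begin{lemma}\label{lem:alt}
Let $s\ge3$ and let $B=\prod_jB_j$ be strictly spanned. Let $\nu_j$ be a probability measure with support $B_j$ and no atoms at the endpoints of $B_j$. Then at least one of the following holds.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item There is a continuous $W>0$ on $B$ such that $\int(F(t,u_{-j})-m)W(t,u_{-j})\dd\nu_{-j}=0$ for all $j$ and $t\in B_j$, where $\nu_{-j}=\bigotimes_{k\ne j}\nu_k$. If $F$ is $C^\infty$, then $W$ can be taken $C^\infty$.
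\item There are functions $g_j$ on $B_j$ with slopes in $[1,L^3]$ such that $\sum_jg_j(u_j)=0$ on $\Sigma\cap B^\circ$.
\end{enumerate}
\end{lemma}

\begin{proof}
Put $\xi:=F-m$ and $\nu:=\bigotimes_j\nu_j$. Let $\cY$ be the space of tuples $(y_j)\in\prod_jC(B_j)$ for which the $s$ integrals $\int y_j\dd\nu_j$ are equal. It is closed and has codimension $s-1$. Define
\[
\cT:C(B)\to\cY,\qquad(\cT W)_j(t):=\int(\xi W)(t,u_{-j})\dd\nu_{-j}.
\]

\underline{(Step 1)} The map $\cT$ is onto. For $v\in\prod_jC(B_j)$ let $\cM v:=\cT\big(\xi\sum_kv_k(u_k)\big)$, that is,
\begin{equation}\label{eq:fredholm}
(\cM v)_j(t)=v_j(t)\int\xi^2(t,u_{-j})\dd\nu_{-j}+\sum_{k\ne j}\int v_k(u_k)\,\xi^2(t,u_{-j})\dd\nu_{-j}.
\end{equation}
This is the operator in the normal equations of a weighted additive fit; compare \cite{ace}. The first term multiplies $v_j$ by a positive continuous function. The second is a compact operator by the Arzel\`a--Ascoli theorem. Hence $\cM$ is Fredholm of index zero on $\prod_jC(B_j)$.

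If $\cM v=0$, then $\int\xi^2(\sum_kv_k)^2\dd\nu=\sum_j\int v_j(\cM v)_j\dd\nu_j=0$. Since $\nu$ has full support and $\{\xi\ne0\}$ is dense, $\sum_kv_k(u_k)$ vanishes on $B$. So the kernel consists of the tuples of constants with sum zero, and has dimension $s-1$. The range of $\cM$ thus has codimension $s-1$. It lies in $\cY$, so it equals $\cY$.

\underline{(Step 2)} By the open mapping theorem, $\mathcal C:=\{\cT W:W>0\}$ is an open convex subset of $\cY$. If $0\in\mathcal C$, we have the weight $W$ in (i). If in addition $F$ is $C^\infty$, take a polynomial $W_0$ uniformly close to $W$. Then $\cT W_0$ is small, so $\cM v=-\cT W_0$ has a small solution $v$. Solving \eqref{eq:fredholm} for $v_j(t)$ shows that each $v_j$ is $C^\infty$. The weight $W_0+\xi\sum_kv_k$ is then smooth, positive and annihilated by $\cT$.

Suppose from now on that $0\notin\mathcal C$. Some continuous linear functional on $\cY$ is then positive on $\mathcal C$. By the Hahn--Banach and Riesz theorems, there are finite signed measures $\gamma_j$ on $B_j$ such that
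\[
\int\xi W\dd\Gamma>0\quad\text{for all continuous }W>0,\qquad\text{where }\Gamma:=\sum_j\gamma_j\otimes\nu_{-j}.
\]
Hence $\xi\Gamma$ is a nonzero nonnegative measure. Write $\gamma_j=g_j\nu_j+\gamma_j^\perp$, where $g_j$ is real-valued and $\gamma_j^\perp$ is carried by a $\nu_j$-null set $N_j$. On $\{u_j\in N_j\}$ we have $\Gamma=\gamma_j^\perp\otimes\nu_{-j}$. On every slice, $\xi$ takes each sign on a set of positive $\nu_{-j}$-measure. Since $\xi\Gamma\ge0$, both the positive and the negative part of $\gamma_j^\perp$ must vanish. Therefore $g(u):=\sum_jg_j(u_j)$ satisfies
\begin{equation}\label{eq:sign}
\xi g\ge0\quad\nu\text{-a.e.},\qquad\text{and $g$ is not $\nu$-a.e.\ zero.}
\end{equation}

\underline{(Step 3)} Let $E_j$ be the set of $t\in B_j$ for which $\xi g\ge0$ holds $\nu_{-j}$-a.e.\ on the slice $u_j=t$. It has full measure and is therefore dense. Take $t<t'$ in $E_j$. The slice at $(t+t')/2$ meets $\Sigma$, so $\xi(t,\cdot)<0<\xi(t',\cdot)$ on a nonempty relatively open subset of $B_{-j}$. At almost every point of this subset, $g(t,\cdot)\le0\le g(t',\cdot)$. Hence $g_j(t)\le g_j(t')$, and after a change on a null set $g_j$ is nondecreasing on the interior of $B_j$.

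For $u\in\Sigma\cap B^\circ$ and small $\eta>0$, the set $\prod_j(u_j,u_j+\eta)$ has positive measure and $\xi>0$ on it. It therefore contains a point where $g\ge0$. Letting $\eta\to0$ gives the right half of \eqref{eq:sandwich}, and the left half is symmetric. Apply Lemma~\ref{lem:rigid}. If $c=0$, then $g$ vanishes on $B^\circ$, which has full measure, and this contradicts \eqref{eq:sign}. Dividing by $c$ and extending to the endpoints by continuity gives (ii).
\end{proof}

\subsection{Completing the proof of Theorem~\ref{thm:main}}

Proposition~\ref{prop:comp}(i) gives (a)$\Rightarrow$(b), and Lemma~\ref{lem:mwrate} gives (b)$\Rightarrow$(d). The implications (b)$\Rightarrow$(c) and (d)$\Rightarrow$(e) are immediate.

Suppose that (a) fails. Lemma~\ref{lem:blind} provides a blind box $B$ with weight $w_0$. Compose $w_0$ with the nearest-point projection onto $B$ and normalize. This gives a design with a continuous density, under which $S(B)>0$ and, by \eqref{eq:gain}, $\Dt^*(B)=0$. So (c) fails. Lemma~\ref{lem:trap} gives (N), so (e) fails too. \qed

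\subsection{Proof of Lemma~\ref{lem:normal}}

We first find functions $g_j$ with slopes in $[1,L^3]$ whose sum vanishes on $\Sigma$. It is enough to define $g_j$ on the $j$-th projection of $\Sigma$ and to extend it continuously with slope $1$. For $s=1$, $\Sigma$ is a single point and there is nothing more to do. For $s=2$, $\Sigma$ is the graph of a function $\varphi$ with slopes in $[-L,-1/L]$, and we take $g_1=-L\varphi$ and $g_2(t)=Lt$. For $s\ge3$, apply Lemma~\ref{lem:rigid} to the box $P$ of Lemma~\ref{lem:box} and the functions in the definition of implicit additivity. They are strictly increasing, so $c>0$, and we divide them by $c$.

Now let $F(u)>m$. The segment from the lowest corner of $Q$ to $u$ contains a point $z\in\Sigma$, and $z\le u$. After division by $\|u-z\|_1$, the number $F(u)-m$ lies in $[1,L]$ and the number $\sum_jg_j(u_j)$ lies in $[1,L^3]$. This gives \eqref{eq:compare}. The case $F(u)<m$ is symmetric. \qed

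\medskip
For $s\le2$ this proof does not use implicit additivity, so it shows that every link with $s\le2$ is implicitly additive.

\subsection{Proof of Lemma~\ref{lem:blind}}

By the preceding remark, $s\ge3$. We assume that $f^*$ has no blind box and show that every level $m$ has an additive representation.

Let $B=\prod_j[a_j,b_j]\subset P^\circ$ be strictly spanned. Since $a_j$ and $b_j$ are interior to $J_j$, we can find an interval $I_j\subset(0,1)$, lying between a minimizer and a maximizer of $h_j$, such that $h_j$ maps the endpoints of $I_j$ onto $\{a_j,b_j\}$ and its interior into $(a_j,b_j)$. Take $I_j$ closed, and let $\nu_j$ be the image under $h_j$ of the uniform distribution on $I_j$. These measures satisfy the hypotheses of Lemma~\ref{lem:alt}. If alternative (i) held, then
\[
I_1\times\dots\times I_s\times[1/3,2/3]^{p-s}
\]
would be blind, with $w_0(x)=W(h_1(x_1),\dots,h_s(x_s))$. Indeed, the slice integrals vanish for $j\le s$ by (i), and then for $j>s$ by Fubini's theorem. Both signs occur on every face because $B$ is strictly spanned. Hence alternative (ii) holds.

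Apply this to a sequence of strictly spanned boxes converging to $P$, as in Lemma~\ref{lem:box}. Fix $u^0\in\Sigma\cap P^\circ$, which eventually lies in the interior of these boxes. Subtracting constants with sum zero, we can arrange that $g_j(u^0_j)=0$ for each of them. Extend each $g_j$ to $J_j$ with slope $1$. By the Arzel\`a--Ascoli theorem, a subsequence converges uniformly. The limits have slopes in $[1,L^3]$, and their sum vanishes on $\Sigma\cap P^\circ$, hence on $\Sigma$. By the proof of \eqref{eq:compare}, it vanishes nowhere else. So $F$ is implicitly additive, a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:trap}}

Let $B=\prod_{j=1}^p[a_j,b_j]$ be blind, with level $m$ and weight $w_0$. Put
\[
B(r):=\prod_j[a_j-r,b_j+r],\qquad r_k:=k^{-3/2},\qquad \ell_k:=r_k-r_{k+1},\qquad r_\infty=\ell_\infty:=0.
\]
The sequence $\ell_k$ is decreasing and of order $k^{-5/2}$. We will choose integers $2\le D\le k_0$, with $k_0$ large enough that $B(r_{k_0})\subset[0,1]^p$. Until they are chosen, all constants are independent of $D$ and $k_0$.

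On each face of $B$ the function $f^*-m$ takes both signs. Hence, for some $\kappa>0$, each face carries two positive continuous probability densities under which $f^*-m$ has mean above $2\kappa$ and below $-2\kappa$, respectively. On nearby parallel slices the two means remain above $\kappa$ and below $-\kappa$. So either value $\pm\kappa$ is attained by a mixture of the two densities, with a weight that depends continuously on the slice. For large $k_0$ we can therefore define an unnormalized density $w$ as follows.
\begin{itemize}[itemsep=0pt]
\item On $B$, $w=w_0$.
\item If ${\rm dist}(t,B_j)\in(r_{k+1},r_k]$ with $k\ge k_0$, then $w(t,\cdot)$ is, on $B_{-j}$, the mixture under which $f^*(t,\cdot)-m$ has mean $\psi_j(t):=(-1)^k\kappa$.
\item On the rest of $B(r_{k_0})$, $w=1$.
\item Outside $B(r_{k_0})$, $w=r_{k_0}^2$.
\end{itemize}
Set $\psi_j:=0$ on $B_j$ and $\dd\mu:=w\dd x$. We have $c\le w\le C$ on $B(r_{k_0})$, so $\mu$ is a multiple of a design.

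\begin{claim}\label{claim:trap}
The integers $D$ and $k_0$ can be chosen so that the following holds for some $c_1>0$. If $k_0\le k\le\infty$ and $A\supseteq B(r_k)$ is a rectangle, then $\Dt^*(A)\ge c_1\ell_k$, and
\[
\Dt(A,j,b)\le\Dt^*(A)/8\qquad\text{for all }j\in[p],\ b\in[a_j-r_{k+D},\,b_j+r_{k+D}].
\]
\end{claim}

\begin{proof}
Let $A^0:=A\cap B(r_{k_0})$. Give a face of $B$ the index $l$ if $A^0$ extends beyond it by a distance in $(r_{l+1},r_l]$, and the index $\infty$ if this distance is zero. All indices lie between $k_0$ and $k$. Let $i$ be the smallest. If $i=\infty$, then $A=B$ and $k=\infty$, and the claim holds because $\Dt^*(B)=0$.

Assume $i<\infty$. Then $B\subseteq A^0\subseteq B(r_i)$. Also $\mu(A\setminus A^0)\le r_i^2$, because $A\ne A^0$ forces $i=k_0$. A slice of $A^0$ at $x_j=t$ consists of $\{t\}\times B_{-j}$ and a remainder of $(p-1)$-dimensional volume $O(r_i)$. On this slice the integral of $w$ lies in $[c,C]$, and the integral of $(f^*-m)w$ is $\psi_j(t)+O(r_i)$.

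Fix $j$. For an interval $E\subseteq\R$, let $A_E:=A\cap\{x_j\in E\}$, and let $E^0$ be the intersection of $E$ with the $j$-th side of $A^0$. Integrating over slices, and using $\mu(A_E\setminus A^0)\le r_i\sqrt{\mu(A_E)}$, we get
\begin{equation}\label{eq:zeta}
c|E^0|\le\mu(A_E)\le C|E^0|+r_i^2,\qquad
\zeta(E):=\frac{N(A_E)}{\sqrt{\mu(A_E)}}=\frac{\int_{E^0}\psi_j}{\sqrt{\mu(A_E)}}+O(r_i).
\end{equation}
If $E\supseteq(a_j,b_j)$, then $\mu(A_E)\ge c$ and $|\int_{E^0}\psi_j|\le2\kappa r_i$, so $\zeta(E)=O(r_i)$. By \eqref{eq:gain},
\begin{equation}\label{eq:zetagain}
\Dt(A,j,b)=\zeta((-\infty,b])^2+\zeta((b,\infty))^2-\zeta(\R)^2 .
\end{equation}
We will also use $r_i^2\le Ck_0^{-1/2}\ell_i$.

\underline{(Lower bound)} Consider a face of index $i$, say $x_j=b_j$. For each of $E=(b_j+r_{i+1},\infty)$ and $E=(b_j+r_{i+2},\infty)$ we have $\mu(A_E)\le C\ell_i$. The two integrals $\int_{E^0}\psi_j$ differ by $\kappa\ell_{i+1}\ge c\ell_i$. So one of these intervals has $|\zeta(E)|\ge c\sqrt{\ell_i}-Cr_i$. For large $k_0$, \eqref{eq:zetagain} gives $\Dt^*(A)\ge c_1\ell_i\ge c_1\ell_k$.

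\underline{(Upper bound)} Let $(j,b)$ be as in the claim and let $E=(b,\infty)$. Let $l$ be the index of the face $x_j=b_j$, so that $i\le l\le k$. If $b\le a_j$, we have seen that $\zeta(E)=O(r_i)$. The same is true if $b>a_j$ and $l=\infty$, since then $\psi_j=0$ on $E^0$. In the remaining case, the layers met by $E^0$ alternate in sign and have monotone lengths at most $\ell_l$, so $|\int_{E^0}\psi_j|\le2\kappa\ell_l$. Since $D\le l\le k$, we also have
\[
|E^0|\ge r_{l+1}-r_{l+D}\ge(D-1)\ell_{2l}\ge cD\ell_l .
\]
In all cases, \eqref{eq:zeta} gives $\zeta(E)^2\le C\ell_i/D+Cr_i^2$. The left child is symmetric. Hence
\[
\Dt(A,j,b)\le C\big(D^{-1}+k_0^{-1/2}\big)\ell_i ,
\]
which is at most $c_1\ell_i/8$ when $D$, and then $k_0$, are large.
\end{proof}

Fix $D$ and $k_0$, and normalize $\mu$, which changes only $c_1$. Work on the event of Lemma~\ref{lem:conc}. If CART splits a node $A$ at $(\hat j,\hat b)$, then the two inequalities of that lemma give
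\[
\Dt(A,\hat j,\hat b)\ge\Dt^*(A)/4-3e_n/4 .
\]
The right side exceeds $\Dt^*(A)/8$ when $\Dt^*(A)>6e_n$. Claim~\ref{claim:trap} therefore implies
\begin{equation}\label{eq:step}
A\supseteq B(r_k)\ \text{ and }\ \Dt^*(A)>6e_n\quad\Longrightarrow\quad\text{one child of $A$ contains }B(r_{k+D}).
\end{equation}

For $k\le k_0+Dn^{1/3}$ and large $n$, we have $c_1\ell_k\ge cn^{-5/6}>6e_n$. Starting from the root with $k=k_0$ and applying \eqref{eq:step} repeatedly, we see that every CART tree of depth at most $n^{1/3}$ has a leaf containing $B$.

Next, suppose all splits of a CART tree have $\widehat\Dt\ge14e_n$. Then $\Dt^*(A)>6e_n$ at every internal node. By \eqref{eq:step} with $k=\infty$, this tree also has a leaf containing $B$.

In both cases $\hat f$ is constant on $B$, so $\|\hat f-f^*\|^2_{L^2(\mu)}\ge S(B)>0$. \qed

\subsection{Proof of Corollary~\ref{cor:generic}}

Suppose that no first partial derivative of $f^*$ vanishes at the center $x^0$ of the cube. With $x_4,\dots,x_p$ frozen, the level set through $x^0$ is locally a graph $x_3=Z(x_1,x_2)$. The value of $\partial_1\partial_2\log|\partial_1Z/\partial_2Z|$ at $x^0$ is a rational function of the derivatives of $f^*$ at $x^0$ of order at most three. By \eqref{eq:curv}, this rational function is not identically zero. Hence it and all first partial derivatives are nonzero for an open set of $f^*\in C^3$. Perturbing by cubic polynomials shows that this set is dense.

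For such $f^*$, take a small cube around $x^0$. After reflecting and rescaling the coordinates and multiplying $f^*$ by a constant, the restriction to this cube satisfies Assumption~\ref{ass:link} with $s=p$ and $h_j(t)=t$. By Lemmas~\ref{lem:normal} and \ref{lem:web} it is not implicitly additive, so it has a blind box by Lemma~\ref{lem:blind}. Undoing the transformations gives a blind box for $f^*$, and Lemma~\ref{lem:trap} applies. \qed

\section{Proofs in Section~\ref{sec:classes}}

We will use a continuity property of \eqref{eq:gain}. If bounded regression functions converge uniformly and the densities converge in $L^1$, then $S(A)$ and $\Dt(A,j,b)$ converge, uniformly in $(j,b)$. This is because $(y,z)\mapsto y^2/z$ is Lipschitz on $\{|y|\le Cz\}$.

\subsection{Technical lemmas}

For the lower bounds, let $F$ be implicitly additive and let $\mu$ have ratio at most $K$. Fix a rectangle $A=\prod_jI_j$ with $S(A)>0$. Write $\Ex_A$ for expectation under $\mu(\cdot\mid A)$ and $\Ex_U$ for expectation under the uniform distribution on $A$, and likewise for variances. The density of the first distribution with respect to the second lies in $[\theta,K\theta]\subseteq[1/K,K]$ for some $\theta$. Put
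\[
m:=\Ex_Af^*,\quad V:=\Var_Af^*,\quad\delta:=\frac{\Dt^*(A)}{\mu(A)},\quad\sigma_j^2:=\Var_Uh_j(x_j),\quad q_j(t):=\mu(x_j\le t\mid A).
\]
Our task is to bound $\delta/V$ from below. Take the functions $g_j$ of Lemma~\ref{lem:normal} at this level $m$, and let $G(x):=\sum_{j\le s}g_j(h_j(x_j))$. Part (ii) of the next lemma is the stump-averaging step in \cite[Lemma B.2]{mw}.

\begin{lemma}\label{lem:cov}
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item $\Ex_A[(f^*-m)G]\ge V/L$ and $\Ex_AG^2\le L^6V$.
\item If $\phi$ has bounded variation on $I_j$, then $|\Ex_A[(f^*-m)\phi(x_j)]|\le\sqrt\delta\int\sqrt{q_j(1-q_j)}\,|{\rm d}\phi|$.
\item $\sum_j\sigma_j^2\le KV$, and hence $\sum_j\sigma_j\le\sqrt{sKV}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) follows from \eqref{eq:compare}. By \eqref{eq:gain},
\[
\big(\Ex_A[(f^*-m)1_{\{x_j>t\}}]\big)^2\le\delta\, q_j(t)(1-q_j(t)).
\]
Outside a countable set, $\phi(x_j)$ equals a constant plus $\int1_{\{x_j>t\}}\dd\phi(t)$, which gives (ii). For (iii), note that $\Ex_U[f^*\mid x_j]$ is a function of $h_j(x_j)$ with slopes at least $1$, so its variance is at least $\sigma_j^2$. These conditional expectations are independent under $U$. Bessel's inequality gives $\sum_j\sigma_j^2\le\Var_Uf^*\le KV$.
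\end{proof}

The next lemma shows that an SID component satisfies a weighted form of the LRP inequality, up to an error that can be made as small as we wish.

\begin{lemma}\label{lem:approx}
Let $h$ be an SID component with coefficient at least $\lam_0>0$ and variance $\sigma^2$. For every $\eta>0$ there is a step function $\phi$, whose values are averages of $h$, such that
\[
\|h-\phi\|_{L^2[0,1]}\le\eta\sigma,\qquad\int_0^1\sqrt{t(1-t)}\,|{\rm d}\phi(t)|\le C(\lam_0,\eta)\,\sigma .
\]
\end{lemma}

\begin{proof}
We may assume $\int h=0$ and $\sigma=1$. For an interval $I$, let $h_I$ be the average of $h$ and $S(I)=\int_I(h-h_I)^2$. The function $S$ is superadditive. Let $\rho I$ denote the concentric interval of length $\rho|I|$, and put $\gamma:=\lam_0/8$.

We begin with a hole-filling argument. Let $e$ be a stump on $I$ with mean zero and unit $L^2$ norm. Wherever it jumps, $e^2\le2/|I|$ on the middle third of $I$. Hence
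\[
\Big|\int_I(h-h_I)e\Big|\le\sqrt{2\gamma S(I)}+\Big(\int_{I\setminus\gamma I}(h-h_I)^2\Big)^{1/2}.
\]
The supremum of the left side over $e$ is $\sqrt{\Dt^*(I)}\ge\sqrt{\lam_0S(I)}$. So the last integral is at least $\lam_0S(I)/4$, and
\begin{equation}\label{eq:hole}
S(\gamma I)\le(1-\lam_0/4)\,S(I).
\end{equation}

Repeated splitting gives a partition of $[0,1]$ into at most $M=M(\lam_0,\eta)$ intervals whose impurities sum to at most $\eta^2/2$. Choose an integer $l$ with $M(1-\lam_0/4)^l\le\eta^2/2$, and put $\beta:=\gamma^l/2$. Consider the grid $\{(1+\exp(-k\beta))^{-1}:k\in\mathbb Z\}$. Each closed grid cell $I$ satisfies
\begin{equation}\label{eq:grid}
\beta\,t(1-t)/3\le|I|\le3\beta\,t(1-t)\qquad\text{for all }t\in I .
\end{equation}
In particular $\gamma^{-l}I\subseteq[0,1]$, so $S(I)\le(1-\lam_0/4)^l$ by \eqref{eq:hole}.

Replace each breakpoint of the partition by both endpoints of a grid cell containing it. The new partition has at most $2M$ intervals. Each is either one of the selected cells or a subset of an old interval, so the impurities now sum to at most $\eta^2$. Let $\phi$ equal $h_E$ on each new interval $E$. If $t\in(0,1)$ is an endpoint of $E$, then $E$ contains a grid cell adjacent to $t$, and \eqref{eq:grid} gives $t(1-t)\le3|E|/\beta$. Since $\sum_Eh_E^2|E|\le1$,
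\[
\int_0^1\sqrt{t(1-t)}\,|{\rm d}\phi(t)|\le2\sqrt{3/\beta}\,\sum_E|h_E|\sqrt{|E|}\le2\sqrt{6M/\beta}.\qedhere
\]
\end{proof}

\subsection{Proof of Proposition~\ref{prop:comp}}

(i) Put $\eta:=1/(2KL^4)$. Apply Lemma~\ref{lem:approx} to $h_j$ on $I_j$, rescaled to $[0,1]$, to obtain a step function $\phi_j$ with values in $J_j$. Let $\widetilde G(x):=\sum_jg_j(\phi_j(x_j))$. By independence under $U$ and Lemma~\ref{lem:cov}(iii),
\[
\Var_A(G-\widetilde G)\le K\,\Var_U(G-\widetilde G)\le KL^6\eta^2\sum_j\sigma_j^2\le\frac{V}{4L^2}.
\]
Lemma~\ref{lem:cov}(i) and the Cauchy--Schwarz inequality give $\Ex_A[(f^*-m)\widetilde G]\ge V/(2L)$. At relative position $t\in[0,1]$ in $I_j$ we have $q_j(1-q_j)\le K^2t(1-t)$. By Lemma~\ref{lem:cov}(ii) and (iii),
\[
\frac V{2L}\le\sqrt\delta\,KL^3C(\lam_0,\eta)\sum_j\sigma_j\le\sqrt\delta\,KL^3C(\lam_0,\eta)\sqrt{sKV}.
\]
Thus $\delta/V\ge c(\lam_0,L,K)/s$.

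(ii) We treat $j=1$. Let $f^*$ satisfy SID under a design with density $w$. Choose an interior Lebesgue point $z$ of the $L^1[0,1]$-valued map $x_{-1}\mapsto w(\cdot,x_{-1})$. Put $\chi:=F(\cdot,h_2(z_2),\dots,h_s(z_s))$. For an interval $I$, consider the products of $I$ with cubes shrinking to $z$, and rescale those cubes to unit size. The regression function converges uniformly to $\chi(h_1(x_1))$, and the density converges in $L^1$ to $w(x_1,z)$. In the limit, only splits in the first coordinate decrease the impurity. Hence $\chi\circ h_1$ satisfies SID under the univariate design proportional to $w(\cdot,z)$. (For $p=1$ this is the hypothesis itself.)

Let $\Phi$ be the distribution function of this design. It is bi-Lipschitz, and $\chi\circ h_1\circ\Phi^{-1}$ is an SID component. Apply (i) to this component with $p=s=1$ and the link $L\chi^{-1}$. It follows that $h_1\circ\Phi^{-1}$ satisfies SID under every design. Taking the image of the uniform design under $\Phi$ shows that $h_1$ is an SID component. \qed

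\subsection{Proof of Proposition~\ref{prop:lrp}}

By the LRP inequality, $g_j\circ h_j$ has total variation at most $L^3\tau\sigma_j$ on $I_j$. Since $q_j(1-q_j)\le1/4$, Lemma~\ref{lem:cov} gives
\[
\frac VL\le\frac{\sqrt\delta}2L^3\tau\sum_j\sigma_j\le\frac{\sqrt\delta}2L^3\tau\sqrt{sKV}.
\]
Hence $\delta/V\ge4/(L^8\tau^2sK)$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}

The last assertion follows from Theorem~\ref{thm:main}, so let $F$ be implicitly additive.

For the lower bound, put $H^2:=\sum_{j\le s}|I_j|^2$. Under $U$, the variables $g_j(x_j)/|I_j|$ are independent with densities at most $1$. By Lemma~\ref{lem:rv}, $G$ has density at most $\sqrt2/H$ under $U$, and hence at most $\sqrt2K\theta/H$ under $\mu(\cdot\mid A)$. A random variable with density at most $M$ has second moment at least $1/(12M^2)$. Using this under both distributions,
\[
\Ex_AG^2\ge\max\Big\{\theta,\frac1{K^2\theta^2}\Big\}\frac{H^2}{24}\ge\frac{H^2}{24K^{2/3}} .
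\]
Lemma~\ref{lem:cov} gives $V\ge L^{-6}\Ex_AG^2$ and $V/L\le\frac12\sqrt\delta L^3\sqrt sH$. Therefore
\[
\frac\delta V\ge\frac{4V}{L^8sH^2}\ge\frac1{6L^{14}sK^{2/3}} .
\]

For the upper bound, take an interior point $u$ where the Lipschitz function $F$ is differentiable. Center a rectangle at $u$ with side lengths $t/\partial_jF(u)$ for $j\le s$, and rescale it to $[-1/2,1/2]^s$. As $t\to0$, the function $(F-F(u))/t$ converges uniformly to $T(z):=\sum_jz_j$. Any weight $w(z)\in[1,K]$ on the rectangle extends by $1$ to a multiple of a design of ratio at most $K$, with the inactive features independent of the active ones. It thus suffices to find a weight for which $T$ has $\Dt^*/S\le C/(sK^{2/3})$ on $[-1/2,1/2]^s$. The cases $s=3,4$ reduce to $s=2$ by giving the other sides length $t^2$.

For $K<8$ take $w=1$, which gives $\Dt^*/S=3/(4s)$. For $K\ge8$ put $\eta:=K^{-1/3}\le1/2$. We take $w=1+(K-1)1_R$, where $R$ is invariant under $z\mapsto-z$ and under permutations of the coordinates. Then $T$ has mean zero, and the unnormalized impurity is $\int T^2w\ge s/12$. It remains to show that $\Dt\le C\eta^2$ for every split in the first coordinate.

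\underline{(Case 1)} $s=2$. Put $y:=z_1-z_2$ and $R:=\{|T|/\eta+|y|\le1\}$. By symmetry, it suffices to consider a lighter child
\[
A_R=\{z_1>1/2-a\}=\{y>1-2a-T\},\qquad 0<a\le1/2 .
\]
Let $l(v)$ be the length in $y$ of the section of $R\cap A_R$ at $T=v$. Then $l(v)=0$ for $|v|\ge4\eta a$, and $|l(v)-l(-v)|\le2|v|$. Hence
\[
\Big|\int_{A_R}Tw\Big|\le a+CK(\eta a)^3\le Ca .
\]
Moreover $l(v)\ge a$ for $0\le v\le\eta a$, so $\int_{A_R}w\ge cK\eta a^2$. By \eqref{eq:gain}, $\Dt\le C/(K\eta)=C\eta^2$.

\underline{(Case 2)} $s\ge5$. Put $r:=\eta\sqrt s/4$ and $R:=\{|T|\le r\}$. Let $\rho$ be the density of a sum of $s-1$ independent uniform variables on $[-1/2,1/2]$. Fourier inversion and the bound $|\sin x/x|\le(1+x^2/3)^{-1/2}$ give $|\rho''|\le Cs^{-3/2}$. Also $\rho(y)\ge c/\sqrt s$ for $|y|\le\sqrt s/2$, by the local limit theorem for large $s$ and by positivity for the remaining $s$. On the slice $z_1=t$, the integrals of $w$ and $Tw$ are
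\begin{align*}
M_0(t)&=1+(K-1)\int_{-r}^r\rho(y-t)\dd y\ \ge\ cK\eta,\\
M_1(t)&=t+(K-1)\int_0^ry\,\big(\rho(y-t)-\rho(y+t)\big)\dd y .
\end{align*}
Since $\rho$ is even, $|\rho(y-t)-\rho(y+t)|\le2y|t|\sup|\rho''|$. So $|M_1(t)|\le\frac12+CKr^3s^{-3/2}\le C$. By \eqref{eq:gain} and the Cauchy--Schwarz inequality, $\Dt\le\int M_1^2/M_0\le C\eta^2$. \qed

\section{Auxiliary results}

The first three lemmas are quoted from the literature. In the first two, Assumption~\ref{ass:basic} holds, $f^*$ is bounded, and the constants may depend on $p$, $f^*$, $\mu$ and the bound on the errors.

\begin{lemma}\label{lem:mwrate}
(\cite[Theorem 2.3]{mw}) Suppose $\lam(f^*,\mu)\ge\lam$ with $\lam\in(0,1)$, and let $d=\lceil\log_2(n)/(1-\log_2(1-\lam))\rceil$. For large $n$, with probability at least $1-1/n$,
\[
\|\widehat f^{(d)}-f^*\|_{L^2(\mu)}^2\le C\,n^{-\phi(\lam)}\log^3n,\qquad\text{where }\phi(\lam):=\frac{-\log_2(1-\lam)}{1-\log_2(1-\lam)} .
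\]
\end{lemma}

\begin{lemma}\label{lem:conc}
(\cite[Lemma 4.2]{mw}, with $\alpha=1$, $d=p+1$, $\delta=1/n$) There is $C_0$ such that, with $e_n:=C_0\log(n)/n$, the following holds for large $n$ with probability at least $1-1/n$. For all rectangles $A$ and all splits $(j,b)$,
\[
\Dt(A,j,b)\le2\widehat\Dt(A,j,b)+e_n,\qquad\widehat\Dt(A,j,b)\le2\Dt(A,j,b)+e_n .
\]
\end{lemma}

The statement in \cite{mw} is for closed rectangles. It extends to all rectangles by approximating from inside with closed ones that contain the same sample points.

\begin{lemma}\label{lem:rv}
(\cite[Theorem 1.2]{rv}) If $Z_1,\dots,Z_s$ are independent with densities at most $1$, and $\sum_ja_j^2=1$, then $\sum_ja_jZ_j$ has density at most $\sqrt2$.
\end{lemma}

The last lemma is the necessity part of de Saint-Robert's classical criterion. We include a proof because our functions $g_j$ are only Lipschitz.

\begin{lemma}\label{lem:web}
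Let $Z(x,y)$ be $C^3$ on an open set, with nonvanishing first partial derivatives. Suppose that $g_1(x)+g_2(y)+g_3(Z(x,y))$ is constant for some increasing bi-Lipschitz functions $g_1,g_2,g_3$. Then $\partial_1\partial_2\log|\partial_1Z/\partial_2Z|=0$.
\end{lemma}

\begin{proof}
Preimages of null sets under $Z$ are null, so the chain rule holds almost everywhere. It gives $g_1'(x)=-g_3'(Z)\partial_1Z$ and $g_2'(y)=-g_3'(Z)\partial_2Z$. Thus $\log|\partial_1Z/\partial_2Z|=\log g_1'(x)-\log g_2'(y)$ almost everywhere. The mixed derivative of this $C^2$ function vanishes as a distribution, and hence pointwise.
\end{proof}

\end{document}
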